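# The Optimal Sample Complexity of Wide Neural Networks of Every Depth and Architecture on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression divides a fixed budget of learnability among its eigenmodes, and for an infinitely wide network the division is set by the architecture. We ask how favorable it can be made by a designer who knows the target. On the Boolean hypercube we determine, up to polynomial equivalence, the smallest sample size with which any architecture of a given depth can learn any given function. The minimum runs over all connection graphs, activations, weight variances and ridge parameters, including zero ridge. With $L$ hidden layers, a Fourier mode of degree $k$ costs $2^{\Theta((k-L)_+)}$ samples for the network's Gaussian process kernel and $2^{\Theta((k-2L)_+)}$ for its tangent kernel, up to polynomial factors in $k$. With ReLU, or any other nondecreasing convex activations, the lower bound is $2^{\Omega(k)}$ at every depth, and one sparsely connected ReLU layer is polynomially optimal for every target. Depth can therefore save exponentially many samples in the kernel regime, but not in a ReLU network.

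## 1. Introduction

Simon, Dickens & DeWeese (2021) showed that the learnabilities of the eigenmodes of a kernel sum to at most the number of training samples. They concluded that a kernel should be chosen to spend this budget on the functions that matter for the task. They also gave an example of a budget badly spent: a fully connected kernel ranks exponentially many modes above the parity function, and so needs exponentially many samples to learn it.

This leaves the design problem open. Three questions stand out: (a) which allocations of the budget can be obtained by choosing an architecture, (b) whether parity is hard only for fully connected networks or for wide networks in general, and (c) how much depth can help. Arguments that apply to all kernels cannot answer these questions, because a rank-one kernel learns any fixed parity from one sample. One has to use the way neural kernels are built.

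### 1.1. Summary of Paper

We answer (a–c) for the uniform distribution on the hypercube. Our central quantity is the *price* of a mode, which measures how much budget the kernel spends before that mode is learned.

Theorem 3.2 finds the lowest price that an architecture can give to a mode of degree $k$. A certain number $\Delta$ of degrees are free, and the price is exponential in the rest. At depth $L$, we find $\Delta=L$ for Gaussian process kernels and $\Delta=2L$ for tangent kernels. For nondecreasing convex activations, $\Delta=0$ at all depths.

Theorem 3.3 turns this into a formula for the optimal sample complexity of every target. It implies a strict depth hierarchy for general activations and a collapse to one hidden layer for ReLU. All bounds hold at finite $n$ and $d$, and none uses a universality assumption on the eigenfunctions.

### 1.2. Related Work

Bengio et al. (2006) proved that parity is hard for Gaussian kernels. Simon et al. (2021) treated fully connected kernels by combining their conservation law with an eigenvalue ordering of Yang & Salman (2019). That ordering relies on a symmetry among the coordinates which general architectures lack.

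Dimension bounds (Kamath et al., 2020; Daniely & Malach, 2020; Hsu, 2021) show that every kernel fails on some member of a large orthogonal family. They do not constrain a kernel chosen for one known target.

For fully connected networks, depth adds little in the kernel regime (Bietti & Bach, 2021; Simon et al., 2022). For convolutional and hierarchical networks, Xiao (2022), Misiakiewicz & Mei (2022), Bietti (2022), Geifman et al. (2022) and Cagnetta et al. (2023) describe how the architecture reshapes the spectrum. Xiao's analysis on directed acyclic graphs is closest to ours. These works study given families of architectures at fixed depth. We optimize over all architectures and let both depth and degree grow.

Our architectures are the computation skeletons of Daniely et al. (2016), with weighted edges. The branching process that represents their kernels is due to Daniely et al. (2017); see also Liang & Tran-Bach (2022).

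## 2. Theoretical Setup

### 2.1. Setting and Review of Kernel Regression

Inputs are uniform on $\{\pm1\}^d$. For $S\subseteq[d]$, the mode $\phi_S(x)=\prod_{i\in S}x_i$ has degree $|S|$. The target is $f=\sum_S v_S\phi_S$, with $\|f\|^2=\sum_S v_S^2=1$. Given a set $\mathcal D$ of $n$ independent inputs and the labels $y=f(\mathcal D)$, kernel regression with ridge $\delta\ge0$ returns

$$\hat f(x)=K(x,\mathcal D)\,(K(\mathcal D,\mathcal D)+\delta I)^{-1}y,$$

with a pseudoinverse if needed. We say that $K$ *learns $f$ to error $\varepsilon$ from $n$ samples* if, for some $\delta$, we have $\|f-\hat f\|^2\le\varepsilon$ with probability at least $1/2$.

### 2.2. Architectures and Their Kernels

An *architecture* is a finite directed acyclic graph. Its sources are the inputs $1,\dots,d$ and a bias $0$, and its sink is a linear readout. Every other node is an infinitely wide hidden layer with its own activation $\sigma_v$. Edges carry independent Gaussian weights. The *depth* is the largest number of hidden layers on a path.

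Preactivation variances do not depend on the input, so we absorb them into the activations. The *dual activation* is

$$\hat\sigma(u)=\mathbb E[\sigma(g)\sigma(g')]=\sum_{m\ge0}a_mu^m,$$

where $g,g'$ are standard Gaussians with correlation $u$. The coefficients $a_m$ are nonnegative, and we normalize their sum to one.

Write $t_i=x_ix_i'$ and $t_0=1$. Set $K_i=t_i$ at the sources, and elsewhere

$$\Sigma_v=\sum_{u\to v}p_{vu}K_u,\qquad K_v=\hat\sigma_v(\Sigma_v),\tag{1}$$

$$\Theta_v=\sum_{u\to v}\gamma_{vu}K_u+\sum_{\text{hidden }u\to v}p_{vu}\,\hat\sigma_u'(\Sigma_u)\,\Theta_u.\tag{2}$$

Here $p_{v\cdot}$ is a probability vector of weight variances, and the $\gamma_{vu}\ge0$ are learning rates. In Equation 2 we assume $\hat\sigma_u'(1)<\infty$.

The *neural network Gaussian process (NNGP) kernel* is $\Sigma_{\rm out}$, and the *neural tangent kernel (NTK)* is $\Theta_{\rm out}$ (Daniely et al., 2016; Jacot et al., 2018). These recursions cover fully connected, locally connected and residual networks, as well as convolutional networks without pooling (Novak et al., 2019). Both kernels have the form $\sum_S\lambda_S\phi_S(x)\phi_S(x')$ with $\lambda_S\ge0$.

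We call an activation *rectifying* if it is nondecreasing and convex. Examples are ReLU, leaky ReLU, softplus and the identity. For $L\ge1$ we consider three classes of kernels and assign each a *free degree* $\Delta$.

| Class | $\Delta$ |
|---|---|
| NNGP kernels of depth at most $L$, any activations | $L$ |
| NTKs of depth at most $L$, any activations and learning rates | $2L$ |
| NNGP kernels and NTKs of any depth, rectifying activations | $0$ |

### 2.3. The Price of a Mode

The *price* of mode $S$ under kernel $K$ is

$$R_K(S)=\sum_{U\subseteq[d]}\min\{1,\lambda_U/\lambda_S\},\tag{3}$$

with $R_K(S)=\infty$ if $\lambda_S=0$.

The definition is suggested by the approximate formula of Simon et al. (2021). At zero ridge it gives mode $U$ the learnability $\lambda_U/(\lambda_U+C)$, with $C$ chosen so that these sum to $n$. Mode $S$ is then half learned at a sample size between $R_K(S)/2$ and $R_K(S)$. Our proofs do not use this approximation.

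## 3. Exact Theoretical Results

All proofs are in Appendices A–C. We first confirm that prices control the true sample complexity.

**Lemma 3.1** (Prices and samples). *Let $0<\varepsilon<1$.*

*(a) Suppose $K$ learns $f$ to error $\varepsilon$ from $n$ samples, and let $N=400n^2/\varepsilon$. Then there is a set $\mathcal F$ of at most $N$ modes, each of price at most $N$, with $\sum_{S\notin\mathcal F}v_S^2\le2\varepsilon$.*

*(b) Suppose $\sum_{S\notin\mathcal F}v_S^2\le\varepsilon/8$. Choose a kernel $K_S$ for each $S\in\mathcal F$, and let $R=\sum_{S\in\mathcal F}R_{K_S}(S)<\infty$. Then a positive combination of the $K_S$ learns $f$ to error $\varepsilon$ from $\lceil128R^2/\varepsilon\rceil$ samples.*

The next theorem is the core of the paper.

**Theorem 3.2** (The lowest price of a mode). *There is a universal $c>0$ such that, for each of the three classes and every mode $S$ of degree $k\ge1$,*

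$$\frac ck\,2^{c(k-\Delta)_+}\;\le\;\inf_K R_K(S)\;\le\;2^{(k-\Delta)_++3}+2k,\tag{4}$$

*where $K$ ranges over the class. For the rectifying class, the NNGP kernel of one ReLU layer meets the upper bound.*

The lower bound places no limit on the size of the graph or on the ratios between its weight variances. It concerns the rank of $\lambda_S$ among the eigenvalues, which cannot be read off from its size. Indeed, the deep NNGP kernels that meet the upper bound have exponentially small $\lambda_S$ and only linear price.

For a general target, define

$$P_\Delta(f,\varepsilon)=\min\Big\{\sum_{S\in\mathcal F}2^{(|S|-\Delta)_+}\;:\;\sum_{S\notin\mathcal F}v_S^2\le\varepsilon\Big\}.$$

Let $n^*(f,\varepsilon)$ be the least number of samples from which some kernel in the class learns $f$ to error $\varepsilon$.

**Theorem 3.3** (Optimal sample complexity). *There is a universal $A$ such that, for each of the three classes, every $f$ and every $0<\varepsilon<1$,*

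$$\frac{\varepsilon}{2d}\,P_\Delta(f,2\varepsilon)^{1/A}\;\le\;n^*(f,\varepsilon)\;\le\;\frac{A\,d^2}{\varepsilon}\,P_\Delta(f,\varepsilon/8)^2.\tag{5}$$

A class enters this formula only through $\Delta$, which gives two comparisons.

**Corollary 3.4.** *Let $0<\varepsilon<1/16$. In each case below, if a kernel of the first kind learns $f$ to error $\varepsilon$ from $n$ samples, then a kernel of the second kind learns $f$ to error $16\varepsilon$ from $\mathrm{poly}(n,d,1/\varepsilon)$ samples.*

*(a) Any kernel of the rectifying class; the NNGP kernel of a ReLU architecture of depth one.*

*(b) An NTK of depth at most $L$; an NNGP kernel of depth at most $2L$. The same holds with the roles reversed.*

By part (a), no arrangement of ReLU layers improves on a sparsely connected single layer by more than a polynomial. By part (b), the freedom to train hidden layers in the kernel regime is worth a doubling of depth.

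### 3.1. Case Study: the Parity Problem

For $f=\phi_{[d]}$ and $\varepsilon=1/4$, both values of $P_\Delta$ in Equation 5 equal $2^{(d-\Delta)_+}$. Three conclusions follow.

- Every ReLU architecture needs $2^{\Omega(d)}$ samples, whatever its depth, wiring, learning rates and ridge.
- With general activations, an NNGP kernel can learn parity from polynomially many samples if and only if the allowed depth is at least $d-O(\log d)$.
- For NTKs the corresponding depth is $d/2-O(\log d)$.

Applying the theorem to parities of lower degree gives a depth hierarchy. Below these thresholds, adding a number of layers that grows faster than $\log d$ yields a superpolynomial saving on some target.

## 4. Method of Proof

The upper bounds are short constructions. The lower bound for depth $L$ takes the following steps.

1. We view the spectrum as the law of a random set $X$ produced by a branching process. Siblings in this process are independent and identically distributed, and we group them in pairs.
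2. We show by analytic continuation that a forest of such pairs produces any given set $U$ with probability at most $e^{-\Omega(|U|)}$.
3. We show that if such a forest involves many inputs with probability $\tau$, then it spreads mass about $\tau^{4/3}$ over exponentially many sets.
4. Suppose that producing $S$ requires two independent forests each to involve many inputs. This has probability $\tau_1\tau_2\le\max(\tau_1,\tau_2)^2$. Since $4/3<2$, the likelier forest supplies exponentially many competitors for $S$.
5. We show that two such forests can always be found once $|S|$ is well above $\Delta$. A single path absorbs at most one input per layer, and the NTK has one additional path.

For rectifying activations, steps 3–5 are replaced by a counting argument that does not involve the depth.

## 5. Conclusions

On the hypercube, the allocations of learnability available to a designer are governed by one number, the free degree of the class. A ReLU network pays for a mode a price polynomially related to the number of its subsets. Other activations can remove one degree from this cost per layer, or two per layer under the NTK.

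The results have several limits. The constant $c$ that our proof gives is very small, so Theorem 3.3 identifies the sample complexity only up to a polynomial. Our deep NNGP construction uses weight variances that shrink doubly exponentially with depth, so it saves samples but not training time. Activations such as tanh obey the depth-dependent lower bounds, but we do not know whether they can attain them. Pooling, multiplicative gates and other input distributions are not covered.

## A. Proofs: Sample Complexity and Upper Bounds

### A.1. Proof of Lemma 3.1 (Prices and samples)

**Part (a).** We use the familiar idea that a flat spectral tail acts as a ridge (Bartlett et al., 2020).

If $K$ has at most $N$ nonzero eigenvalues, let $\mathcal F$ consist of their modes. These span a space containing $\hat f$, so we are done.

Otherwise, choose $\kappa>0$ with $\sum_U\min\{1,\lambda_U/\kappa\}=N$, and let $\mathcal F=\{U:\lambda_U>\kappa\}$. This set has at most $N$ modes, each of price at most $N$.

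Let $K^\flat\preceq K$ have eigenvalues $\min\{\lambda_U,\kappa\}$. Its diagonal equals $N\kappa$, and $\mathbb E K^\flat(x,x')^2\le N\kappa^2$ for independent inputs. Markov's inequality for the squared Frobenius norm gives

$$K(\mathcal D,\mathcal D)\succeq\tfrac12N\kappa I$$

except with probability $4n^2/N\le1/100$. Also $|y|^2\le4n$ except with probability $1/4$.

On both events, put $a=(K(\mathcal D,\mathcal D)+\delta I)^{-1}y$. The coefficients of $\hat f$ are $\hat v_U=\lambda_U\,a\cdot\phi_U(\mathcal D)$, so

$$\sum_{U\notin\mathcal F}\hat v_U^2\le\kappa\,a^\top K(\mathcal D,\mathcal D)a\le\kappa\,y^\top a\le\frac{8n}N\le\frac\varepsilon{50}.$$

With positive probability this holds together with $\|f-\hat f\|^2\le\varepsilon$. The triangle inequality gives $\sum_{U\notin\mathcal F}v_U^2\le2\varepsilon$.

**Part (b).** Scale each $K_S$ so that its eigenvalue at $S$ is one, and let $K$ be the sum. Then $\lambda_S\ge1$ on $\mathcal F$ and $\sum_U\min\{1,\lambda_U\}\le R$. Put $\kappa=\sqrt{\varepsilon/8}$, $\delta=n\kappa$ and $M=R/\kappa$, so that $n\ge16M^2$. Define

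$$\varphi_U(x)=\sqrt{\frac{\lambda_U}{\lambda_U+\kappa}}\,\phi_U(x),\qquad\Gamma=\mathrm{diag}\Big(\frac\kappa{\lambda_U+\kappa}\Big).$$

We have $|\varphi(x)|^2\le M$. The matrix $H=\frac1n\sum_l\varphi(x_l)\varphi(x_l)^\top+\Gamma$ has mean $I$, and $\hat f=\hat w\cdot\varphi$ with $\hat w=H^{-1}\frac1n\sum_ly_l\varphi(x_l)$.

Let $w^*=\mathbb E[f\varphi]$ and $f^*=w^*\cdot\varphi$. The coefficients of $f-f^*$ are $v_U\kappa/(\lambda_U+\kappa)$, so $\|f-f^*\|^2\le\varepsilon/4$. Moreover,

$$\hat w-w^*=H^{-1}\xi,\qquad\xi=\frac1n\sum_l(f-f^*)(x_l)\,\varphi(x_l)-\Gamma w^*,\qquad\mathbb E\xi=0.$$

By independence, $\mathbb E\|H-I\|_F^2\le1/16$ and $\mathbb E|\xi|^2\le\|f-f^*\|^2/16$. With probability at least $1/2$, therefore, both $H\succeq I/2$ and $|\xi|\le\|f-f^*\|/2$. On that event $\|\hat f-f^*\|\le|\hat w-w^*|\le\|f-f^*\|$, so $\|f-\hat f\|^2\le\varepsilon$. ∎

### A.2. Proof of the Upper Bounds in Theorem 3.2

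**One ReLU layer.** Let the layer read the bias and the coordinates in $S$, with equal variances. The dual of ReLU has a positive coefficient at every even power, so $\lambda_S>0$. Only subsets of $S$ have nonzero eigenvalues, so the price is at most $2^k$.

**NNGP kernels.** The activation $(z^2-1)/\sqrt2$ has dual $u^2$. Suppose $K$ does not involve coordinate $j$. One more layer gives

$$K'=((1-\epsilon)t_j+\epsilon K)^2=(1-\epsilon)^2+2\epsilon(1-\epsilon)\,t_jK+\epsilon^2K^2.$$

For a mode $T$ with $\lambda_T>0$, the three terms contribute to $R_{K'}(T\cup\{j\})$ at most $1$, $R_K(T)$ and $\epsilon/(2(1-\epsilon)\lambda_T)$. For small $\epsilon$, the price thus rises by at most $2$.

Start with one ReLU layer on $(k-L)_++1$ coordinates of $S$, and add the other coordinates one at a time. The depth is at most $L$, and the price is at most $2^{(k-L)_++1}+2k$.

**NTKs.** For $L=1$, train only the readout of one ReLU layer. For $L\ge2$, set aside $j=\min\{L-1,k-1\}$ coordinates $i_1,\dots,i_j$ of $S$. The preceding construction gives a kernel $G$ of depth at most $L-1$ under which the rest of $S$ has price at most $2^{(k-2L)_++3}+2k$.

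Put $A_\ell=t_{i_\ell}$ for $\ell\le j$, and $A_{j+1}=G$. Build $j+1$ layers with dual $u^2$ and

$$\Sigma_1=A_1,\qquad\Sigma_\ell=(1-\epsilon)A_\ell+\epsilon\Sigma_{\ell-1}^2.$$

Read out from the last layer, and train only the bias of the first. By Equation 2, the NTK is proportional to $\prod_\ell\Sigma_\ell$, which tends to $t_{i_1}\cdots t_{i_j}G$ as $\epsilon\to0$. Multiplication by a monomial permutes the modes, and the price is continuous where it is finite. The bound follows. ∎

### A.3. Proof of Theorem 3.3 and Corollary 3.4

Take $\mathcal F$ and $N$ from Lemma 3.1(a). By Theorem 3.2, each $S\in\mathcal F$ satisfies $2^{(|S|-\Delta)_+}\le(dN/c)^{1/c}$. Hence $P_\Delta(f,2\varepsilon)\le N(dN/c)^{1/c}$, which gives the lower bound.

For the upper bound, apply Lemma 3.1(b) to the kernels of Appendix A.2. Placing their architectures side by side realizes any positive combination up to scale, with no increase in depth.

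Corollary 3.4 follows by using the lower bound at error $\varepsilon$ and the upper bound at error $16\varepsilon$. ∎

## B. Proofs: Pair Forests

### B.1. The Branching Process

We identify sets with vectors over $\mathbb F_2$. We write $e_i$ for the basis vectors, with $e_0=0$, and $t^U=\prod_{i\in U}t_i$.

Unrolling Equations 1 and 2 writes the kernel as a nonnegative combination of products

$$K_u\prod_{l=1}^h\frac{\hat\sigma_{v_l}'(\Sigma_{v_l})}{\hat\sigma_{v_l}'(1)},\tag{6}$$

where $h=0$ for an NNGP kernel and $h\le L$ for an NTK.

Two reductions apply. First, $\lambda_SR_K(S)=\sum_U\min\{\lambda_S,\lambda_U\}$ is superadditive in $K$, so it suffices to bound the price for one product. Second, setting $t_i=1$ for $i\notin S$ merges modes and cannot raise the price of $S$. We therefore take $S=[k]$, treat all other inputs as the bias, and assume $\lambda_S>0$.

Equation 6 equals $\mathbb E\,t^X$ for the following process. A *particle* whose type is a hidden node $v$ has a random number of children, with generating function $\hat\sigma_v$. Their types are independent with law $p_{v\cdot}$. A particle whose type is a source is a *leaf*.

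We start from one ordinary root of type $u$ and $h$ *derivative roots*, whose numbers of children have generating functions $\hat\sigma_{v_l}'/\hat\sigma_{v_l}'(1)$. The vector $X$ is the sum of $e_i$ over all leaves, where $i$ is the leaf's type. Thus $\lambda_U=\mathbb P(X=U)$.

If a particle has an odd number of children, call the first its *heir*. Group all other children into consecutive *pairs*. The *heir line* of a particle consists of the particle, its heir, the heir's heir, and so on. The particle's *label* is $i$ if this line ends at a leaf of type $i$, and $0$ otherwise. Each leaf ends exactly one maximal heir line, so

$$X=\sum_{\text{roots with label }i}e_i+\sum_{\text{pairs with labels }i,i'}(e_i+e_{i'}).$$

The pairs form a branching process of their own, which we describe abstractly.

**Definition.** A *pair forest* is a random forest of bounded height whose nodes have *states*. The roots are a fixed finite list of states. A node draws two *halves* independently from a law determined by its state. A half consists of a label in $\{0,\dots,k\}$ and a finite list of states, which become children of the node.

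The *sum* $Y$ of the forest is the sum of $e_i$ over the labels of all halves. A node *shows* $i\ne0$ if exactly one of its halves has label $i$.

In the particle process, the state of a pair is the type of its parent. The half belonging to a member lists the pairs whose parents lie on that member's heir line.

### B.2. Tails

For an integer $s\ge1$, define

$$\mathrm{Tail}_s(X)=\min_{|\mathcal B|<2^s}\mathbb P(X\notin\mathcal B).$$

Call a random vector $Y$ *positive* if $\mathbb E\,t^Y\ge0$ for all $t\in\{\pm1\}^k$. The sum of a pair forest is positive, because each root contributes a square to $\mathbb E\,t^Y$.

**Lemma B.1.**

*(a) For any $\sigma$-algebra $\mathcal G$, $\mathrm{Tail}_s(X)\ge\mathbb E\,\mathrm{Tail}_s(X\mid\mathcal G)$. In particular, adding an independent vector cannot decrease the tail.*

*(b) The price of $S$ is at least $\min\{2^s,\ \mathrm{Tail}_s(X)/\mathbb P(X=S)\}$.*

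*(c) If $Y$ is positive, $|\mathcal B|<2^s$ and $z\notin\mathcal B$, then $\mathbb P(z+Y\notin\mathcal B)\ge2^{-s}$.*

*Proof.* (a) The tail is a minimum of linear functions of the law, and it is invariant under shifts.

(b) With $\mathcal B=\{U:\lambda_U\ge\lambda_S\}$, the price equals $|\mathcal B|+\mathbb P(X\notin\mathcal B)/\mathbb P(X=S)$.

(c) By Fourier inversion, $p=\mathbb P(Y=0)$ is the largest atom of $Y$. The probability in question is at least $\max\{p,1-|\mathcal B|p\}\ge1/(|\mathcal B|+1)$. ∎

### B.3. Large Sets Are Unlikely

**Lemma B.2.** *The sum $Y$ of a pair forest satisfies $\mathbb P(Y=U)\le e^{-|U|/500}$. The bound still holds if we add to $Y$ the sums of any finite number of independent particle trees, each of which is positive.*

The proof transfers a bound from one region of the complex plane to another, as is done in population recovery (Polyanskiy et al., 2017).

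*Proof.* Fix $t\in\{\pm1\}^k$, with $t_0=1$. Treat a node with labels $i,i'$ as an edge $\{i,i'\}$, and an added root with label $i$ as an edge $\{0,i\}$. Let $N(t)$ count the edges whose ends have different signs. Then $G_t(\zeta)=\mathbb E\,\zeta^{N(t)}$ satisfies $G_t(-1)=\mathbb E\,t^Y$.

We claim that the recursion defining $G_t$ extends it holomorphically to the disc $|\zeta+1|\le1/20$, with $|G_t|\le1$ there.

Let $\psi(a)=\sqrt{(1+2a)/3}$. For $a,b\in[0,1]$, squaring verifies

$$\psi(a)\psi(b)\le\psi(ab),\qquad\psi(a)\le\frac{2+a}3,\qquad\psi(a)-2a\le\frac{2-a}3-\frac1{12},\qquad\Big(\frac{2+a}3\Big)^2\le\psi(a^2).\tag{7}$$

For the last inequality, use $27(1+2a^2)-(2+a)^4=(1-a)^3(11+a)$.

Call a function $g$ on the disc *stable* if $g(-1)\in[0,1]$ and

$$|g(\zeta)-g(-1)|\le\psi(g(-1))-g(-1).$$

Stable functions are bounded by one. By the first inequality in (7), finite products of stable functions are stable.

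We show by induction on height that the generating function $g_v$ of a subtree with root state $v$ is stable. For a random half, let $i$ be its label and let $g$ be the product of the functions of its listed states. With primes denoting the other half,

$$g_v(\zeta)=\big(\mathbb E[t_ig(\zeta)]\big)^2+(\zeta+1)\,\mathbb E\big[\mathbf 1\{t_i\ne t_{i'}\}\,g(\zeta)g'(\zeta)\big].$$

This is unchanged by reversing all signs, so assume $F=\mathbb E[t_ig(-1)]\ge0$. Put $q=\mathbb P(t_i=-1)$ and $\chi=(2+F)/3$. The middle two inequalities in (7) give

$$W:=F+\mathbb E\big[\psi(g(-1))-g(-1)\big]\le\chi-\frac q{12}.$$

Since $2\chi-q/12\ge5/4$, we get $W^2\le\chi^2-5q/48$. Therefore

$$|g_v(\zeta)-F^2|\le W^2-F^2+\frac q{10}\le\chi^2-F^2\le\psi(F^2)-F^2,$$

so $g_v$ is stable. An added tree has $F\ge0$ by hypothesis, and its generating function has modulus at most $W+q/20\le1$. Holomorphy passes through these bounded expectations. This proves the claim.

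Now let $\Psi(\zeta)=\mathbb E_t[t^UG_t(\zeta)]$ for uniform $t$, so that $\Psi(-1)=\mathbb P(Y=U)$. For $|\zeta|\le1$, condition on the edges. If some $i\in U$ has no edge to another vertex, the average over $t$ vanishes. Otherwise there is an acyclic set of at least $|U|/2$ edges, and these are cut by $t$ independently with probability $1/2$. Hence

$$|\Psi(\zeta)|\le\Big(\frac{1+|\zeta|}2\Big)^{|U|/2}\qquad\text{for }|\zeta|\le1.$$

On one third of the circle $|\zeta+1|=1/20$ we have $|\zeta|\le0.976$, and on the rest $|\Psi|\le1$. Since $\log|\Psi|$ is subharmonic,

$$\log\Psi(-1)\le\frac{|U|}6\log0.988\le-\frac{|U|}{500}.\qquad∎$$

### B.4. Many Labels Force a Heavy Tail

**Lemma B.3.** *If a pair forest shows at least $24s$ distinct labels with probability $\tau$, then $\mathrm{Tail}_s(Y)\ge2^{-30s}\tau^{4/3}$.*

*Proof.* Assume $\tau>0$, and put $\eta=2^{-10}\tau^{1/(3s)}$. We explore the forest while leaving $s$ binary choices hidden.

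*The exploration.* Visit nodes one at a time, parents before children. Maintain a set of labels $J$, initially $\{0\}$. The labels in $J$ form one *class*, and each other label forms its own class.

At the current node, let $q$ be the probability that a half falls outside the most likely class. The node is *quiet* if $q\le\eta$. A half of a quiet node is *surprising* if it falls outside that class. A node with a surprising half is a *surprise*.

Pick one of the two halves uniformly. *Freeze* it with probability $q/(2\eta)$ if the node is quiet and this half is not surprising, and with probability $1/2$ otherwise. Reveal all unfrozen halves. Never explore below a frozen half.

Given that a half is frozen, each class has probability at most $1-\eta/2$. This is clear at a node that is not quiet. At a quiet node, the frozen half is surprising with probability $\eta/(\eta+1-q)\in[\eta/2,\eta]$.

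Such a law is a mixture of laws on two classes with both weights at least $\eta/2$. If one class has probability above $1/2$, pair it with each of the others proportionally. If not, arrange the classes as arcs of a circle and pair antipodal points.

Using this mixture, reveal two candidate halves from different classes, and hide which of them is the real one. Call this a *coin*. Add both candidate labels to $J$. Stop at $s$ coins, or when no nodes remain.

*The value of $s$ coins.* Each coin has two different labels, at least one of which was outside $J$. The differences between the two candidates' label vectors are therefore linearly independent.

Given all that has been revealed, the coins are independent. So the sum over visited nodes takes $2^s$ values, each with probability at least $(\eta/2)^s$. Given the coins' outcomes as well, the unvisited nodes form a pair forest. Lemma B.1(c) yields

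$$\mathrm{Tail}_s(Y)\ge(\eta/4)^s\;\mathbb P(s\text{ coins}).\tag{8}$$

*Surprises are rare.* A quiet node is a surprise with probability at most $2q$, and it produces a coin with probability at least $q/(2\eta)$. Hence

$$(8\eta)^{-\#\text{surprises}}\;2^{-\#\text{coins}}$$

is a supermartingale: at a quiet node its expected multiplier is at most $1-q/(4\eta)+2q/(8\eta)=1$. The exploration thus meets $3s$ surprises with probability at most $2^s(8\eta)^{3s}=2^{-20s}\tau$.

*Coins or surprises must occur.* Fix a realization that shows $24s$ labels. A node shows at most two labels, so we can choose $12s$ distinct *key nodes* that show distinct *key labels*. Call a half *essential* if a key node lies below it. Call a node a *fork* if both its halves are essential.

Suppose $n_0$ key nodes have no key node below them. Then there are fewer than $n_0\le12s$ forks. At most $\min\{n_0-1,\,12s-n_0\}<6s$ key nodes are forks.

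Consider a steered exploration, run until it has $s$ coins or $3s$ surprises, or no nodes remain:

- At a fork or a surprise, freeze nothing.
- At any other node that is not quiet, freeze an inessential half.
- At any other quiet node, freeze an inessential half with probability $q/(2\eta)$.

Candidates are drawn as in the true exploration. The steered exploration never freezes an essential half.

Suppose it ended with fewer than $s$ coins and fewer than $3s$ surprises. It would then have visited every key node. More than $6s$ of them are not forks, and fewer than $2s$ have their key label in $J$. Each of the others, of which there are more than $4s$, has halves in different classes and so gives a coin or a surprise. This is a contradiction.

Now compare the probabilities of a steered run under the two explorations. The true one loses a factor of at most $2$ at each fork or surprise, at most $4$ at each coin, and nothing elsewhere. Given the realization, it therefore reaches $s$ coins or $3s$ surprises with probability at least $2^{-12s-3s-2s}$. Hence

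$$\mathbb P(s\text{ coins})\ge2^{-17s}\tau-2^{-20s}\tau\ge2^{-18s}\tau.$$

Substituting in (8) proves the lemma. ∎

### B.5. Two Independent Parts

Call a realization of a pair forest *divisible* if its trees can be split into two groups that each show at least $48s$ labels.

**Lemma B.4.** $\;\mathbb P(Y=U\text{ and the forest is divisible})\le2^{30s+1}e^{-|U|/1500}\,\mathrm{Tail}_s(Y)$.

*Proof.* Color the roots red or blue independently and uniformly. In a divisible realization, each group has a color that shows at least $24s$ labels. Swapping the colors within one group preserves their law. So with probability at least $1/2$, both colors show $24s$ labels.

For a fixed coloring, the two colors are independent pair forests. Let $\tau_1\ge\tau_2$ be their probabilities of showing $24s$ labels. By Lemma B.2, the probability that both do so and $Y=U$ is at most

$$\min\{\tau_1\tau_2,\;e^{-|U|/500}\}\le\tau_1^{4/3}e^{-|U|/1500}.$$

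By Lemmas B.3 and B.1(a), $\tau_1^{4/3}\le2^{30s}\,\mathrm{Tail}_s(Y)$. ∎

## C. Proofs: Lower Bounds in Theorem 3.2

### C.1. Arbitrary Activations at Depth $L$

Put

$$r=\Big\lfloor\frac{k-L-h-2}4\Big\rfloor,\qquad s=\Big\lfloor\frac r{20000}\Big\rfloor.$$

We show that the price is at least $2^s/(4k)$. This suffices because $L+h\le\Delta$. Every price is at least one, so we may assume $s\ge1$.

Give roots depth zero. Give each pair a *time*, equal to the depth of its parent plus an independent uniform number in $(0,1)$. The *site* of a label is the earliest pair that shows it.

On the event $X=S$, every label in $[k]$ that is not the label of a root has a site. The *load* of a particle is the number of these labels whose sites lie below it. Loads can only increase toward the root.

**Case 1: two particles at the same depth $\ell<L$ have load at least $r$.**

Fix $\ell$. Reveal the process down to depth $\ell$, together with the types and numbers of children along the heir lines of the particles at that depth. Then $X=Z+Y$. Here $Z$ is the known sum of the root labels and of all pairs with time below $\ell$, and $Y$ is the sum of a pair forest.

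On the event in question, this forest is divisible, since $r\ge48s$. The $2r$ labels counted by the two loads are absent from $Z$, so $|S+Z|\ge2r$. By Lemmas B.4 and B.1(a), the probability that $X=S$ and this case occurs at depth $\ell$ is at most

$$2^{30s+1}e^{-r/750}\,\mathrm{Tail}_s(X).\tag{9}$$

**Case 2: at each depth, at most one particle has load at least $r$.**

These particles, if there are any, form a path from a root. So there is a label $i$ whose site lies below all of them. We bound the contribution of each fixed $i$.

*Conditioning on the site.* Work on the event that $i$ has a site. Call the particles above this site *ancestors*. There are at most $L$ of them. A particle that is not an ancestor is a *single* if it is one of the following:

- a root;
- the heir of an ancestor;
- paired with an ancestor;
- a member of the site.

The remaining children of ancestors, apart from ancestors themselves, form *side pairs*.

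Reveal the position and the time $\theta$ of the site. Reveal the ancestors' types and numbers of children, and the times of the pairs among those children. Reveal which singles have label $i$.

The remaining constraint is that no pair with time below $\theta$ shows $i$. For a pair containing an ancestor this is already decided, because the label of an ancestor is $0$ or the label of a single. What is left is a separate constraint on the subtree of each single and of each side pair. These subtrees are thus conditionally independent.

They also keep the structure of a pair forest. Let the state of a pair record its parent's type and its time. If that time is below $\theta$, let it also record whether both members or neither have label $i$. Given the state, the two members are subject to identical and separate constraints. Given a member's heir line, its constraint factors over the pairs attached to that line.

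*Joining singles.* Each ancestor has at most two children that are singles with label other than $i$. When it has two, they are conditionally independent and identically distributed, and we join them into a *new pair*.

Reveal the heir lines of all unjoined singles. Reveal also the states of the pairs attached to those lines and of the side pairs. Now $X=Z+Y$, where $Z$ is the sum of the labels of the unjoined singles. The vector $Y$ is the sum of a pair forest whose roots are these attached pairs, the side pairs and the new pairs.

Apart from $i$, the vector $Z$ involves at most one label per ancestor and one for each of the other $h$ roots. Hence $|S+Z|\ge k-L-h-1\ge2r$.

*Divisibility.* Suppose that $X=S$ and that every particle of load at least $r$ is an ancestor. Discard $i$ and the $h+1$ root labels. For each ancestor, discard at most one more label: that of its unjoined single with label other than $i$, or the common label of its new pair if the two members agree. At least $k-L-h-2\ge4r$ labels remain.

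Let $j$ be a remaining label. If its site is a node of the pair forest, charge $j$ to the tree containing that node. Otherwise its site contains an ancestor or equals the site of $i$. Then $j$ is the label of a single. Since $j$ was not discarded, a new pair shows it, and we charge $j$ to the tree of that pair.

Every particle that is not an ancestor has load at most $r-1$. So each tree is charged at most $2+2(r-1)=2r$ labels. Collect trees until their total charge first reaches $r$. This total is below $3r$, so the other trees carry more than $r$. The forest is therefore divisible, and the contribution of $i$ is again at most (9).

**Conclusion.** There are $L+k\le2k$ choices of $\ell$ or $i$, and $2^{31s}\le e^{r/750}$. Hence

$$\mathbb P(X=S)\le4k\,2^{-s}\,\mathrm{Tail}_s(X).$$

Lemma B.1(b) finishes the proof. ∎

### C.2. Rectifying Activations at Any Depth

A rectifying activation has $\hat\sigma'\ge0$ and $\hat\sigma''\ge0$ on $(-1,1)$. For smooth $\sigma$, this follows from $\hat\sigma^{(b)}(u)=\mathbb E[\sigma^{(b)}(g)\sigma^{(b)}(g')]$. In general, Ornstein–Uhlenbeck smoothing preserves monotonicity and convexity and replaces $\hat\sigma(u)$ by $\hat\sigma(\rho^2u)$, and we let $\rho\uparrow1$. In particular, the tree of each derivative root has a positive sum.

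Let $s=\lfloor\beta k\rfloor$ for a small universal $\beta>0$. We may assume that $k$ is large. Say that a label *occurs* if some leaf has that type. Let $E$ be the event that at least $k/2$ labels in $[k]$ occur.

**Step 1: $E$ is much likelier than $X=S$.** Reveal the heir line of the ordinary root. Then reveal the heir lines of derivative roots and of pairs, one root or pair at a time. Stop when at least $k/2$ labels in $[k]$ have been seen. If $X=S$, this must happen.

At that time $E$ holds, and the unrevealed part must sum to a specified vector of weight at least $k/2-2$. That part consists of a pair forest and untouched derivative trees. Lemma B.2 gives

$$\mathbb P(X=S)\le e^{-(k/2-2)/500}\;\mathbb P(E).\tag{10}$$

**Step 2: labels that occur can be nearly isolated.** Fix $T\subseteq[k]$ with $|T|=2s$. We claim that, given that all labels in $T$ occur, the law of $X$ is a mixture of laws of the form

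$$T+V+Y,\qquad V\text{ fixed},\quad|V|\le s+1,\quad Y\text{ positive}.\tag{11}$$

Choose the leftmost leaf of each label in $T$. The *skeleton* consists of all roots and the paths to the chosen leaves. Condition on its ordered shape and its types, but not on the numbers of other children.

Consider a hidden skeleton particle of type $v$, with offspring generating function $g(u)=\sum_ma_mu^m$ and with $b$ children in the skeleton. Its other children fall into $b+1$ gaps. A child in gap $l$ must avoid the labels of the chosen leaves to its right. The weighted generating function $F_l$ of such a child is $\Sigma_v$ with the corresponding variables set to zero.

The gaps of different particles are conditionally independent. Those of this particle contribute a factor proportional to

$$\sum_ma_m\sum_{n_0+\dots+n_b=m-b}\ \prod_lF_l^{n_l}=\frac1{b!}\,\mathbb E_w\,g^{(b)}(F_w),\qquad F_w=\sum_lw_lF_l.\tag{12}$$

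Here $w$ is uniform on the simplex. This is the Hermite–Genocchi identity, which follows from $\mathbb E\prod_lw_l^{n_l}=b!\prod_ln_l!/m!$. For $b\ge1$ we have $F_0(1,\dots,1)<1$, so $|F_w|<1$ almost surely.

The factor (12) is nonnegative on $\{\pm1\}^k$ for an ordinary particle with $b\in\{1,2\}$, and for a derivative root with $b\le1$. Call the other cases *exceptional*. They are:

- ordinary particles with $b\ge3$;
- derivative roots with $b\ge2$;
- the ordinary root, if its tree has no chosen leaf.

In a tree with $j\ge1$ chosen leaves, the values $b-1$ at hidden skeleton particles sum to $j-1$. Such a tree therefore has at most $j/2$ exceptional particles. In all there are at most $s+1$.

By the decomposition into heirs and pairs, $F_w=\sum_{i=0}^kt_iG_i$, where each $G_i$ has nonnegative coefficients and nonnegative values on $\{\pm1\}^k$. Every power of $F_w$ has the same form, since even powers are nonnegative. So each exceptional factor is a mixture of laws consisting of one fixed label plus a positive vector. This proves (11).

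**Step 3: counting.** Let $|\mathcal B|<2^s$. Call $T$ *far* if its Hamming distance from every member of $\mathcal B$ exceeds $s+1$. For far $T$ of size $2s$, Equation 11 and Lemma B.1(c) give

$$\mathbb P(X\notin\mathcal B)\ge2^{-s}\,\mathbb P(\text{all labels in }T\text{ occur}).$$

At most $2^s(ek/s)^{s+1}$ sets are not far. On $E$, at least $(k/4s)^{2s}$ sets of size $2s$ consist of labels that occur. For small $\beta$ and large $k$, the second number is larger, so one of these sets is far. A union bound over $T$ gives

$$\mathbb P(E)\le2^s\binom k{2s}\,\mathrm{Tail}_s(X).$$

Choose $\beta$ so that also $4^s\binom k{2s}\le e^{(k/2-2)/500}$ for large $k$. With (10), this gives $\mathrm{Tail}_s(X)\ge2^s\,\mathbb P(X=S)$. By Lemma B.1(b), the price is at least $2^s$. ∎
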